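# When Do Discriminant-based PAC Algorithms Exist?

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to build a classifier is to convert each label class, in isolation, into a scoring function, and then predict the label with the larger score. Goldberg (2006) formalized this approach as two restrictions of PAC learning. In the milder one the learners also see unlabeled data. He proved that a noise-tolerant PAC algorithm then lets each learner recover its own label class.

We weaken the hypothesis of that theorem to one that is also necessary. The label classes can be recovered in polynomial time if and only if, for some $c>0$, error $\epsilon$ can be attained in polynomial time at the vanishing noise rate $\epsilon^{1-c}/\mathrm{poly}$. We then characterize the more severe restriction, which allows no unlabeled data, for every concept class closed under adding irrelevant attributes. Such a class is learnable in polynomial time via arbitrary real-valued discriminant functions if and only if it is learnable in polynomial time from positive examples only, and also from negative examples only. Both equivalences are unconditional and are proved by black-box reductions.

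**Keywords:** Computational learning theory, Discriminant functions, Classification noise

# 1 Introduction

Goldberg [6] gave sufficient conditions and examples for PAC learning via discriminant functions. This paper gives conditions that are both necessary and sufficient. After describing the questions and the framework, we treat learning with unlabeled data, and then learning without it.

## 1.1 Background and Motivation

Training one model per label class has practical attractions. The classes can be held by different parties, and a new class can be added without revisiting the old ones. The price is that no learner sees labeled examples from both sides of the decision boundary.

The general theorem of [6] says that the price is affordable if unlabeled data are available and the concept class can be learned under uniform misclassification noise. Its proof manufactures examples with a noise rate as large as $1/3$, and asks for arbitrarily small error at that rate. This leaves two questions. How much noise tolerance is really needed? And does the conclusion imply any noise tolerance in return?

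Without unlabeled data, [6] gives separate algorithms for several concept classes. Some of them make delicate use of real-valued scores, so that the comparison is correct although neither learner can identify its own class. The main open problem there is to determine how this model relates to ordinary PAC learning. We show that real-valued scores lose their advantage once instances may contain irrelevant attributes, and this identifies the model exactly for the usual classes of boolean functions.

## 1.2 Formal Definition of the Learning Framework

A concept class $\mathcal C$ consists of functions from a domain $X$ to $\{0,1\}$. Both are indexed by a size parameter $\sigma\ge2$, which bounds the sizes of instances and concepts and is known to all algorithms. "Polynomial" always allows polynomial dependence on $\sigma$. Unless stated otherwise, "learnable" means that error at most $\epsilon$ is attained with probability at least $1-\delta$, for every target $t\in\mathcal C$ and distribution $D$, in time polynomial in $\epsilon^{-1}$ and $\delta^{-1}$.

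Algorithms may be randomized. The functions they output can be evaluated, and their values compared, in polynomial time. We clock every algorithm, so that on any data whatever it obeys its time and sample bounds and outputs some function. On infinite domains we make the usual measurability assumptions.

**Notation.** For $\ell\in\{0,1\}$, let $t_\ell$ be the indicator function of $t^{-1}(\ell)$. Let $p_\ell=D(t=\ell)$, and let $D_\ell$ be $D$ conditioned on $t=\ell$. We assume $p_\ell>0$ whenever $D_\ell$ is used. *Access* to a distribution means the ability to draw independent unlabeled examples from it.

**Definition 1** ([6]) *Algorithm $\mathcal A$ is run independently with access to $D_0$ and to $D_1$, without being told which, and outputs $f_0,f_1:X\to\mathbb R$ respectively. The error of the pair is*
$$\Pr_{x\sim D}\big(f_{t(x)}(x)\le f_{1-t(x)}(x)\big).$$
*If $\mathcal A$ learns $\mathcal C$ under this error, it learns $\mathcal C$ via discriminant functions.*

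A tie leaves the classifier of [6] undefined, so it counts as an error.

**Definition 2** ([6]) *Learning via discriminant functions with access to $D$ is defined in the same way, except that both runs also have access to $D$.*

If $f_0,f_1$ are $\{0,1\}$-valued, then $x$ is classified correctly exactly when $f_0(x)=t_0(x)$ and $f_1(x)=t_1(x)$. Hence
$$\max_\ell D(f_\ell\ne t_\ell)\ \le\ \text{error}\ \le\ D(f_0\ne t_0)+D(f_1\ne t_1).\tag{1}$$
The conclusion of Goldberg's Theorem 1 is that each $f_\ell$ approximates $t_\ell$. By (1), this is the same as learnability under Definition 2 with $\{0,1\}$-valued functions.

We say $\mathcal C$ is *learnable from positive (negative) examples only* if it is learnable with access to $D_1$ (respectively $D_0$) alone. It is *POSEX learnable* [4] if it is learnable with access to $D_1$ and $D$. Its complement is $\{1-t:t\in\mathcal C\}$. Under *noise rate* $\eta$, a learner receives labeled examples whose labels are flipped independently with probability $\eta$ [1]. In all these models, error is measured against $t$ under $D$.

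The following will replace noise tolerance in Goldberg's theorem.

**Definition 3** *$\mathcal C$ is learnable below the noise rate if there is an algorithm that, given $\kappa\in(0,1)$, computes a rational $\eta=\eta(\sigma,\kappa)\in(0,\frac14]$ and then, from examples with noise rate exactly $\eta$, attains error at most $\kappa\eta$ with probability at least $2/3$. Its running time and $\eta^{-1}$ must be polynomial in $\kappa^{-1}$.*

The learner chooses its own noise rate, and may choose it polynomially small. A noise-tolerant algorithm satisfies the definition with $\eta=\frac14$.

**Definition 4** *$\mathcal C^{(k)}$ is the class of functions $(x_0,\ldots,x_{k-1})\mapsto t(x_j)$ on $X^k$, where $t\in\mathcal C$ and $0\le j<k$. We call $x_j$ the $j$-th block. Learners for $\mathcal C^{(k)}$ must be polynomial in $k$ as well. $\mathcal C$ is closed under irrelevant attributes if, with blocks concatenated, $\mathcal C^{(k)}$ is contained in $\mathcal C$ at a size polynomial in $\sigma$ and $k$.*

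Monomials, decision lists, decision trees, parity functions and linear separators of variable dimension are all closed in this sense. Geometric classes of fixed dimension are not.

## 1.3 Related Work

The closest work is [6], whose Theorem 1 shows that noise tolerance implies POSEX learnability of a class and its complement. Blum and Mitchell [3] derive tolerance of class-dependent noise from tolerance of uniform noise, and Ralaivola, Denis and Magnan [15] prove that uniform, class-conditional and constant-partition noise are equivalent. These results start from full noise tolerance and give no converse starting from POSEX learnability. Mansouri and Ben-David [12] bound the sample size of POSEX learning, whereas our concern is running time.

Our converse grows a decision tree, analyzed with the square-root potential of Kearns and Mansour [9]. Kalai and Servedio [8] use a related method to boost under noise. They show that, if one-way functions exist, black-box boosting of an ordinary weak learner cannot go below the noise rate, while a stronger kind of noise-tolerant weak learner suffices. Our base learners have no noise guarantee at all. We also use the known fact that label noise changes the balanced error only affinely [3, 13].

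Learning from positive examples only was studied by Natarajan [14] and Kivinen [10]. Its sample size is governed by a centered star number [7], and the proper case was recently characterized by Ben-David et al. [2]. Goldberg observed that algorithms of this kind give discriminant functions when the learners know their labels. We know of no earlier reduction in the opposite direction. Ours uses the principle that a score computed from a sliding window of independent variables cannot almost always decrease; see Trotter and Winkler [17] for results of that kind.

## 1.4 Summary of Results

In Section 2 we prove that the conclusion of Goldberg's theorem is equivalent to learnability below the noise rate (Theorem 1). Under the noisy parity assumption, this hypothesis is strictly weaker than his.

In Section 3 we prove that a class closed under irrelevant attributes is learnable under Definition 1 exactly when it is learnable from positive examples only *and* from negative examples only (Theorem 2). It follows that every such class tolerates an inverse-polynomial noise rate at every accuracy. For the variant in which the learners know their labels, the same holds with *or* in place of *and*, for non-uniform algorithms over the boolean domain (Theorem 3).

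# 2 Learning via Discriminant Functions with Access to $D$

Proposition 1 shows that learnability below the noise rate is sufficient. It follows Goldberg's plan of mixing $D$ with $D_\ell$, but gives $D$ only a small weight. The noise rate and the weight of the opposite class then shrink together, so only the ratio of error to noise rate matters. Proposition 2 is the converse. It uses the fact that, where one class is rare, the examples carrying the majority label are much purer than the noise rate suggests.

We first isolate the selection step from the proof of Theorem 1 in [6].

**Lemma 1** *Let $\mathcal H$ be a list of $\{0,1\}$-valued functions containing some $g$ with $D_\ell(g=0)\le\alpha$ and $D(g=1\wedge t\ne\ell)\le\alpha$. With access to $D_\ell$ and $D$, and without knowing $\ell$, one can find $f\in\mathcal H$ with $D(f\ne t_\ell)\le9\alpha$, with probability $1-\delta$ and in time polynomial in $|\mathcal H|,\alpha^{-1},\delta^{-1}$.*

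***Proof.*** Estimate $D_\ell(f=0)$ and $D(f=1)$ to within $\alpha$ for every $f\in\mathcal H$. Among those whose first estimate is at most $2\alpha$, which include $g$, choose the one with the smallest second estimate. It satisfies $D_\ell(f=0)\le3\alpha$ and $D(f=1)\le D(g=1)+2\alpha\le p_\ell+3\alpha$. Therefore
$$D(f\ne t_\ell)=D(f=1)-p_\ell+2p_\ell D_\ell(f=0)\le9\alpha.\qquad\square$$

> *Input: access to $P=D_\ell$ and to $D$. Let $\mathcal L$ be the algorithm of Definition 3 with $\kappa=\epsilon/18$. Let $\eta$ be its noise rate and $N$ its sample size.*
>
> 1. For each $b\in\{0,1\}$ and each multiple $\lambda\in[0,1]$ of $1/(6N)$, run $\mathcal L$ independently $\lceil\log_2(2/\delta)\rceil$ times, generating each example as follows.
>    - With probability $1-\lambda$, draw $x\sim P$ and label it $b$.
>    - With probability $\lambda$, draw $x\sim\frac12(D+P)$. Label it $b$ with probability $\eta$, and $1-b$ otherwise.
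> 2. For each hypothesis $h$ obtained, put the indicator function of $h^{-1}(b)$ in $\mathcal H$.
> 3. Apply Lemma 1 with $\alpha=2\kappa$ and uncertainty $\delta/2$.

Figure 1: Recovering a label class using a learner for one small noise rate

**Proposition 1** *If $\mathcal C$ is learnable below the noise rate, then for each $\ell$ the algorithm of Figure 1 runs in polynomial time and, with probability at least $1-\delta$, outputs $f_\ell$ with $D(f_\ell\ne t_\ell)\le\epsilon$.*

***Proof.*** Consider $b=\ell$. Put $q=p_{1-\ell}/2\le\frac12$, so that $\frac12(D+P)=(1-q)D_\ell+qD_{1-\ell}$. The generated instances have distribution
$$D'=(1-\lambda q)D_\ell+\lambda qD_{1-\ell}.$$
Given its true class, an instance is independent of its assigned label. Instances of class $1-\ell$ are mislabeled with probability $\eta$. Those of class $\ell$ are mislabeled with probability $\lambda(1-q)(1-\eta)/(1-\lambda q)$, which equals $\eta$ when $\lambda$ is
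$$\lambda^*=\frac{\eta}{(1-q)(1-\eta)+q\eta}.$$
The denominator lies in $[\frac12,1]$, so $\eta\le\lambda^*\le2\eta\le\frac12$.

At $\lambda=\lambda^*$, with probability at least $2/3$ the function $g$ put in $\mathcal H$ satisfies $D'(g\ne t_\ell)\le\kappa\eta$. In that case
$$D_\ell(g=0)\le\frac{\kappa\eta}{1-\lambda^*q}\le2\kappa,\qquad D(g=1\wedge t\ne\ell)=2qD_{1-\ell}(g=1)\le\frac{2\kappa\eta}{\lambda^*}\le2\kappa.\tag{2}$$
Some $\lambda$ tried by the algorithm is within $1/(6N)$ of $\lambda^*$. The samples of size $N$ for these two values can be coupled to agree with probability at least $5/6$. So each run with this $\lambda$ yields (2) with probability at least $1/2$, and some run does so with probability at least $1-\delta/2$. Lemma 1 then gives error at most $18\kappa=\epsilon$. $\square$

**Proposition 2** *Suppose that for each $\ell$ there is a polynomial-time algorithm $\mathcal B_\ell$ with access to $D_\ell$ and $D$ that approximates $t_\ell$ to error $\alpha$ with probability at least $3/4$. Suppose it draws at most $s\alpha^{-a}$ examples from $D_\ell$, where $a\ge1$ is a constant and $s=s(\sigma)\ge1$ is a polynomial. Put*
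$$\tau=\epsilon/4,\qquad K=12\cdot192^a s,\qquad\eta_0=\tau^{(a-1)/(a+1)}/K.$$
*Then $\mathcal C$ is learnable to error $\epsilon$ under any unknown noise rate $\eta\le\eta_0$.*

> *Input: noisy labeled examples whose instances have distribution $E$, and an uncertainty $\delta'$. Let $Q_j$ be the distribution of an instance given that its noisy label is $j$, sampled by rejection.*
>
> 1. For each $b\in\{0,1\}$ and each power of two $\alpha\in[\tau/192,1/96]$, run $\mathcal B_b$ with accuracy $\alpha$ independently $\lceil\log_2(2/\delta')\rceil$ times. Give it $Q_b$ as its label class and $U=\frac12(Q_0+Q_1)$ as its unlabeled data. Complement the outputs of $\mathcal B_0$.
> 2. For all functions $g$ so obtained, estimate $\Delta(g)=Q_1(g=1)-Q_0(g=1)$ to within $\tau/64$, with total uncertainty $\delta'/2$.
> 3. Return the $g$ with the largest estimate.

Figure 2: Procedure Split

***Proof.*** We analyze the procedure of Figure 2, and then use it to grow a decision tree.

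*One split.* Let $E_j$ be $E$ conditioned on $t=j$, and write $e_j(g)=E_j(g\ne j)$. We claim that if both classes have probability at least $\tau$ under $E$, then with probability at least $1-\delta'$ Split returns $g$ with
$$e_0(g)+e_1(g)\le\tfrac18.\tag{3}$$

Let $\ell$ be the majority class under $E$. Let $\rho\in[\tau,\frac12]$ be the probability of the other class, and put $w=\min(1,\rho/\eta_0)\ge\tau$. Both $Q_\ell$ and $Q_{1-\ell}$ are mixtures of $E_0$ and $E_1$. The weights they give to the minority class are, respectively,
$$u=\frac{\rho\eta}{\rho\eta+(1-\rho)(1-\eta)},\qquad v=\frac{\rho(1-\eta)}{\rho(1-\eta)+(1-\rho)\eta}.$$
Since $\eta\le\eta_0\le\frac16$,
$$u\le3\rho\eta_0\le\frac\rho2,\qquad v\ge\rho,\qquad v\ge\frac{\rho}{\rho+2\eta_0}\ge\frac w3.\tag{4}$$
Thus $U$ is a mixture of $E_0$ and $E_1$ in which each has weight at least $w/6$.

Consider a run with $b=\ell$ and $w/192<\alpha\le w/96$. If $\mathcal B_\ell$ were given $E_\ell$ in place of $Q_\ell$, its input would be legitimate. With probability at least $3/4$ we would then obtain $e_0+e_1\le6\alpha/w\le1/16$. A draw from $Q_\ell$ can be coupled with a draw from $E_\ell$ so that they differ with probability $u$. The real and legitimate runs therefore differ with probability at most
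$$us\alpha^{-a}\le\tfrac14K\rho\eta_0w^{-a}.$$
If $w=1$, this is at most $K\eta_0/4\le\frac14$. Otherwise it equals
$$\tfrac14K\eta_0^{a+1}\rho^{1-a}=\tfrac14K^{-a}(\tau/\rho)^{a-1}\le\tfrac14.$$
So each such run succeeds with probability at least $1/2$. With probability at least $1-\delta'/2$, some candidate has $e_0+e_1\le1/16$.

The weight of $E_1$ in $Q_1$ exceeds its weight in $Q_0$ by $v-u$. Hence every $g$ satisfies
$$\Delta(g)=(v-u)\big(1-e_0(g)-e_1(g)\big).$$
By (4), $v-u\ge\tau/2$. The selected function loses at most $\tau/32$ in $\Delta$ against the best candidate, and so at most $1/16$ in $e_0+e_1$. This proves (3).

*The tree.* Grow a complete binary decision tree of depth $d=\lceil\log_2(1/\tau)\rceil$, which has $O(1/\epsilon)$ nodes. Identify a node with the region $R\subseteq X$ that reaches it, and let $\mu_j(R)=D(R\cap t^{-1}(j))$. Call $R$ *active* if
$$D(R)\ge\tau2^{-d}\quad\text{and}\quad\min_j\mu_j(R)\ge\tau D(R).$$
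At every internal node $R$, run Split with $\delta'=\delta2^{-d}/4$ on fresh examples that fall in $R$, and branch on the function returned. These examples still have noise rate $\eta$.

At an active node, a draw from either $Q_j$ costs at most $2^d/\tau^2$ examples in expectation. By Markov's inequality, we can impose a polynomial cutoff that an active node exceeds with probability at most $\delta'$. Any node that exceeds it branches on a constant function. With probability at least $1-\delta/2$, (3) then holds at every active internal node. Assume that it does.

Let $Z(R)=\sqrt{\mu_0(R)\mu_1(R)}\ge\min_j\mu_j(R)$. If $R$ is active, the values of $Z$ at its children sum to
$$Z(R)\Big(\sqrt{e_0(1-e_1)}+\sqrt{e_1(1-e_0)}\Big)\le Z(R)\sqrt{2(e_0+e_1)}\le\tfrac12Z(R).$$
Since $Z(X)\le\frac12$, the sum of $\min_j\mu_j$ over leaves whose proper ancestors are all active is at most $2^{-d}/2\le\tau/2$.

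Every other leaf lies below a first inactive node. These nodes are disjoint, and there are at most $2^d$ of them. Those with $D(R)<\tau2^{-d}$ contribute at most $\tau/2$ to the sum of $\min_j\mu_j$, and the rest contribute at most $\tau$. Subdividing a region cannot increase this sum. So giving each leaf its true majority label has error at most $2\tau$.

It remains to find labels for the leaves. For a noisy example $(x,y)$,
$$\Pr(x\in R\wedge y=1)-\Pr(x\in R\wedge y=0)=(1-2\eta)\big(\mu_1(R)-\mu_0(R)\big).$$
Estimate this to within $\tau2^{-d}$ at every leaf, with total uncertainty $\delta/2$, and label by the sign. A wrong choice adds $|\mu_1(R)-\mu_0(R)|\le2\tau2^{-d}$ to the error. The total error is at most $4\tau=\epsilon$. $\square$

**Theorem 1** *For every concept class $\mathcal C$ the following are equivalent.*

*(a) $\mathcal C$ is learnable via $\{0,1\}$-valued discriminant functions with access to $D$.*

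*(b) $\mathcal C$ and its complement are POSEX learnable.*

*(c) There are a constant $c\in(0,1]$ and a polynomial $r$ such that $\mathcal C$ is learnable to error $\epsilon$ under any unknown noise rate $\eta\le\epsilon^{1-c}/r(\sigma)$.*

*(d) $\mathcal C$ is learnable below the noise rate.*

***Proof.*** By (1), (a) implies (b). Given (b), Proposition 2 applies for some $a$ and $s$, and gives (c) with $c=2/(a+1)$ and $r=4K$.

Assume (c), taking $r=r(\sigma)$ to be a positive integer. Given a rational $\kappa$, put $\epsilon=(\kappa/4r)^{\lceil1/c\rceil}$ and $\eta=\epsilon/\kappa\le\frac14$. Then $\epsilon^c\le\kappa/r$, so $\eta\le\epsilon^{1-c}/r$. The learner attains error $\epsilon=\kappa\eta$ in time polynomial in $\kappa^{-1}$, which is (d).

Finally, (d) implies (a) by Proposition 1 and (1). $\square$

**Comments.** Parity functions satisfy (a) by the algorithm of [6, Theorem 2]. The noisy parity assumption says that they are not learnable under full noise tolerance. Under that assumption, (d) is strictly weaker than Goldberg's hypothesis, and his hypothesis admits no converse.

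The endpoint $c=0$ is, up to logarithmic factors, ordinary PAC learning. Schapire [16] showed that every PAC learnable class has an efficient learner using $\epsilon^{-1}\mathrm{poly}(\sigma,\log\epsilon^{-1})$ examples at constant confidence. At a noise rate of $\epsilon/\mathrm{poly}(\sigma,\log\epsilon^{-1})$, that learner is unlikely to see any wrong label. Theorem 1 says that recovering the label classes is equivalent to improving the exponent of $\epsilon$ by any constant.

# 3 Learning via Discriminant Functions without Access to $D$

We turn a discriminant learner for $\mathcal C^{(k)}$ into a test of whether a point $z$ belongs to the same class as a given sample. The test builds two distributions on $X^k$ out of $z$ and the sample. If $z$ has the opposite label, they form a legitimate learning problem, so one score must nearly always exceed the other. If $z$ is distributed like the sample, a symmetry argument shows that this inequality fails noticeably often. A failure is therefore evidence that $z$ belongs to the class.

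## 3.1 A Test Built from the Learner

Let $k\ge2$, and let $\mathcal A$ learn $\mathcal C^{(k)}$ via discriminant functions with $\epsilon=\delta=1/(80k)$, drawing at most $m$ examples. Put $\theta=1/(16k)$, and assume in this subsection that
$$2^k\ge16km.\tag{5}$$

> *Input: $z\in X$, a tuple $S\in X^M$ where $M=2^{k+1}-2$, and an offset $j\in\{0,\ldots,k-1\}$.*
>
> 1. Take a complete binary tree with levels $0,\ldots,k$. Name the root $z$, and name the other nodes by the entries of $S$.
> 2. A downward path of $k$ nodes *spells* the vector in $X^k$ that has the name of its level-$i$ node in block $(j+i)\bmod k$.
> 3. Let $Q$ be the distribution of the vector spelled by a uniformly random such path starting at the root. Define $Q'$ likewise, starting at the left child of the root.
> 4. Run $\mathcal A$ independently on $Q$ and $Q'$, obtaining $f$ and $f'$.
> 5. Let $x$ be spelled by a fresh uniformly random path that starts at the root and passes through its left child. Accept if $f(x)\le f'(x)$.

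Figure 3: The comparison test

Let $\varphi_j(z,S)$ be the probability that the test of Figure 3 accepts. Note that $Q$ uses levels $0,\ldots,k-1$ and $Q'$ uses levels $1,\ldots,k$.

**Lemma 2** *If some $t\in\mathcal C$ has $t(y)\ne t(z)$ for every name $y$ at level $k$, then $\varphi_j(z,S)\le\theta$ for all $j$.*

***Proof.*** Block $j$ always holds $z$ under $Q$, and always holds a level-$k$ name under $Q'$. So $Q$ and $Q'$ are the two label classes of $\frac12(Q+Q')$ for the target $x\mapsto t(x_j)$ in $\mathcal C^{(k)}$. With probability at least $1-\delta$, therefore, $Q(f\le f')\le2\epsilon$. The path in Step 5 is a random path for $Q$ conditioned on an event of probability $\frac12$. Hence $\varphi_j(z,S)\le\delta+4\epsilon=\theta$. $\square$

**Lemma 3** *Let $P$ be any distribution on $X$. If $z$ and the entries of $S$ are drawn independently from $P$, then*
$$\frac1k\sum_{j=0}^{k-1}\mathbb E\,\varphi_j(z,S)\ge6\theta.$$

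***Proof.*** Automorphisms of the left subtree preserve the law of the names, leave $Q$ and $Q'$ unchanged, and act transitively on the paths of Step 5. In computing $\mathbb E\varphi_j$ we may therefore take $x$ to be spelled by the leftmost path.

We place all $k$ offsets in a single experiment. Draw $x=(x_0,\ldots,x_{k-1})$ from $P^k$. Take a complete binary tree with levels $0,\ldots,2k-1$ and leftmost path $v_0,\ldots,v_{2k-1}$. Name $v_i$ by $x_{i\bmod k}$, and name every other node by an independent draw from $P$. Paths of $k$ nodes spell vectors by putting level $i$ in block $i\bmod k$. Thus any $k$ consecutive nodes of the leftmost path spell the same vector $x$.

For $0\le i\le k$, run $\mathcal A$ independently on vectors spelled by random paths starting at $v_i$. Let $G_i$ be the value of its output at $x$.

Runs $0$ and $k$ use disjoint sets of levels. Their trees have the same names on the leftmost path, independent names elsewhere, and the same assignment of levels to blocks. So, conditionally on $x$, the variables $G_0$ and $G_k$ are independent and identically distributed. It follows that $\Pr(G_0\le G_k)\ge\frac12$. On this event the sequence $G_0,\ldots,G_k$ is not strictly decreasing, so
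$$\sum_{j=0}^{k-1}\Pr(G_j\le G_{j+1})\ge\frac12.\tag{6}$$

Now fix $j$, and consider the subtree rooted at $v_j$ down to level $j+k$. Its names are independent draws from $P$, with one exception: $v_{j+k}$ repeats the name of $v_j$. If we give $v_{j+k}$ a fresh name, the probability of $G_j\le G_{j+1}$ becomes exactly $\mathbb E\varphi_j$. Run $j$ never visits $v_{j+k}$, and each example of run $j+1$ visits it with probability $2^{1-k}$. By (5),
$$\mathbb E\varphi_j\ge\Pr(G_j\le G_{j+1})-m2^{1-k}\ge\Pr(G_j\le G_{j+1})-2\theta.$$
Averaging over $j$ and using (6) gives at least $1/(2k)-2\theta=6\theta$. $\square$

## 3.2 Learning from One Label Class

The test recognizes only a small part of the class, but it is safe on every point of the opposite class. This allows greedy covering. We take care that the sample size is linear in $\epsilon^{-1}$, since Corollary 1 needs this.

**Proposition 3** *Fix $\ell$. Suppose a randomized polynomial-time test accepts $(z,S)\in X\times X^M$ with probability $\varphi(z,S)$, and that for every $t\in\mathcal C$:*

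1. *$\varphi(z,S)\le\theta$ whenever $t(z)\ne\ell$ and all entries of $S$ have label $\ell$;*
2. *$\mathbb E\varphi(z,S)\ge4\theta$ whenever $z$ and the entries of $S$ are independent draws from one distribution on $t^{-1}(\ell)$.*

*If $M$ and $\theta^{-1}$ are polynomial in $\sigma$, then $t_\ell$ can be learned with access to $D_\ell$ alone, from $O(M/(\theta\epsilon\delta))$ examples. The learner depends on $\ell$ only through the test.*

***Proof.*** Put $N=\lceil4M/(\theta\epsilon\delta)\rceil$, $\beta=\epsilon\delta/(2N)$ and $T=\lceil\ln(1/\beta)/(2\theta^2)\rceil$. Given $S$, draw and store $T$ independent random seeds for the test. Define $g(z)=1$ if at least $2\theta T$ of them make it accept $(z,S)$.

By Hoeffding's inequality, $\Pr(g(z)=1)\le\beta$ if $\varphi(z,S)\le\theta$, and $\Pr(g(z)=1)\ge1-\beta\ge\frac12$ if $\varphi(z,S)\ge3\theta$. Let $z$ and $S$ be drawn from any distribution $P$ on $t^{-1}(\ell)$. Condition 2 gives $\Pr(\varphi(z,S)\ge3\theta)\ge\theta$, so
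$$\mathbb E\,P(g=1)\ge\theta/2.\tag{7}$$

Start with $f\equiv0$. In each round, draw from $D_\ell$ until $M$ examples with $f=0$ have been collected, build $g$ from them, and replace $f$ by $f\vee g$. Stop after $N$ draws in total, and output $f$.

There are at most $N$ rounds. By Condition 1, each fixed $z$ of the opposite class has $\Pr(f(z)=1)\le N\beta\le\epsilon\delta$. Markov's inequality gives $D_{1-\ell}(f=1)\le\epsilon$ with probability at least $1-\delta$.

For the other kind of error, imagine the process continuing without the limit $N$. Let $u_i=D_\ell(f=0)$ after $i$ rounds, and let $\Phi_i=\min(1/u_i,2/\epsilon)$. Condition on the first $i$ rounds, and suppose $u_i>\epsilon$. The next round costs $M/u_i$ draws in expectation, and its examples are independent draws from $D_\ell$ conditioned on $f=0$. By (7), $u_{i+1}=(1-y)u_i$ with $y\in[0,1]$ and $\mathbb Ey\ge\theta/2$.

Both $1/u_{i+1}$ and $2/\epsilon$ are at least $(1+y)/u_i$, so $\Phi_{i+1}-\Phi_i\ge y/u_i$. The expected cost of the round is thus at most $2M/\theta$ times the expected increase in $\Phi$. The total increase is at most $2/\epsilon$. Hence the expected number of draws until $u_i\le\epsilon$ is at most $4M/(\theta\epsilon)$, and it exceeds $N$ with probability at most $\delta$.

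With probability at least $1-2\delta$, the error on each class is at most $\epsilon$. Halving $\delta$ completes the proof. $\square$

## 3.3 Classes Closed under Irrelevant Attributes

**Theorem 2** *For every concept class $\mathcal C$ the following are equivalent.*

*(a) $\mathcal C^{(k)}$ is learnable via discriminant functions.*

*(b) $\mathcal C$ is learnable from positive examples only, and is learnable from negative examples only.*

*(c) $\mathcal C^{(k)}$ is learnable via $\{0,1\}$-valued discriminant functions.*

*If $\mathcal C$ is closed under irrelevant attributes, then $\mathcal C^{(k)}$ may be replaced by $\mathcal C$ in (a) and (c).*

***Proof.*** Assume (a). At $\epsilon=\delta=1/(80k)$ the sample size $m$ is polynomial in $\sigma$ and $k$. So (5) holds for some $k=O(\log\sigma)$, and then the tree of Figure 3 has polynomial size. Run the test with a uniformly random offset. By Lemmas 2 and 3, it satisfies the conditions of Proposition 3 for both labels. This gives (b).

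Assume (b), and put $\alpha=\epsilon/(12k)$. Given access to $P=D_\ell$ on $X^k$, proceed as follows for each block $j$ and label $b$. Run the learner that uses label $b$ only on the $j$-th blocks of examples from $P$, with accuracy $\alpha/2$. Let $g_{j,b}(x)=1$ if its hypothesis gives $x_j$ the label $b$. Estimate each $P(g_{j,b}=0)$ to within $\alpha$, and output the conjunction $f_\ell$ of those $g_{j,b}$ whose estimate is at most $2\alpha$. Set the uncertainties of all runs and estimates to sum to at most $\delta/2$.

At most $2k$ functions are retained, so $D_\ell(f_\ell=0)\le6k\alpha$. Let $j$ be the relevant block. Apply the guarantee of the learner for label $\ell$ to the equal mixture of the $j$-th marginals of $D_0$ and $D_1$. It shows that $g_{j,\ell}$ errs with probability at most $\alpha$ on each class. This function is therefore retained, and $D_{1-\ell}(f_\ell=1)\le\alpha$. Thus $D(f_\ell\ne t_\ell)\le\epsilon/2$, and (1) gives (c).

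Clearly (c) implies (a). For the last assertion, closure makes a learner for $\mathcal C$ a learner for $\mathcal C^{(k)}$, and the reverse direction is the case $k=1$. $\square$

**Comment.** The reduction calls $\mathcal A$ only with error and uncertainty $\Omega(1/\log\sigma)$. It is therefore also a boosting procedure, in a model where no learner can observe the mistakes of the combined classifier.

Goldberg's theorem derives discriminant functions from noise tolerance. Combining our two sections gives an implication in the other direction, at a noise rate that does not depend on the accuracy.

**Corollary 1** *Let $\mathcal C$ be closed under irrelevant attributes and learnable via discriminant functions. Then it is learnable via $\{0,1\}$-valued discriminant functions from $\mathrm{poly}(\sigma)/(\epsilon\delta)$ examples. Moreover, for some polynomial $r$, it is learnable to every error $\epsilon$ under any unknown noise rate $\eta\le1/r(\sigma)$.*

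***Proof.*** The test of Figure 3 does not depend on $\ell$, so Proposition 3 and (1) give the first claim. The same learner satisfies the hypothesis of Proposition 2 with $a=1$, for which $\eta_0=1/K$. $\square$

## 3.4 Sample Size without a Time Bound

Call a finite set of points *isolated* if, for each of its points, some concept gives that point one label and all the other points the opposite label. Let $\mathfrak s(\mathcal C)$ be the supremum of the sizes of isolated sets. This is a label-symmetric form of the centered star number [7].

**Corollary 2** *If $k\ge2$ and $\mathfrak s(\mathcal C)\ge7k2^k$, then learning $\mathcal C^{(k)}$ via discriminant functions with $\epsilon=\delta=1/(80k)$ needs more than $2^k/(16k)$ examples, whatever the running time. A class closed under irrelevant attributes is learnable via discriminant functions from polynomially many examples, with no time bound, if and only if $\mathfrak s(\mathcal C)$ is polynomially bounded.*

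***Proof.*** Lemmas 2 and 3 do not use a time bound. Suppose (5) holds, and let $P$ be uniform on an isolated set of size $7k2^k$. Lemma 2 applies unless $z$ occurs in $S$, which has probability less than $2/(7k)<5\theta$. The average acceptance probability is then less than $6\theta$, contradicting Lemma 3.

For a closed class with polynomial sample size, (5) holds with $k=O(\log\sigma)$, so $\mathfrak s(\mathcal C)<7k2^k$ is polynomially bounded.

Conversely, use the classical closure rule [14, 10]: put $f(x)=1$ unless some concept is constant on the sample and takes the other value at $x$. This rejects the whole opposite class. Among $m+1$ examples, those rejected by the rule built from the other $m$ form an isolated set. By symmetry, $\mathbb E\,D_\ell(f=0)\le\mathfrak s(\mathcal C)/(m+1)$. Markov's inequality and (1) finish the proof. $\square$

**Comment.** The criterion is easy to apply. The boolean cube is isolated by monomials, and any finite subset of a circle is isolated by linear separators. So neither monomials nor linear separators of variable dimension are learnable under Definition 1. Intervals isolate any finite subset of the line. Hence unions of intervals, which [6] uses to distinguish Definition 1 from learning with one label class, cease to be learnable when irrelevant coordinates are added.

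## 3.5 Learners that Know their Labels

Goldberg also suggests allowing different algorithms $\mathcal A_0,\mathcal A_1$ for the two classes. We call this *label-aware* learning. He notes that learnability from either label class alone is then sufficient. We show that it is also necessary for *non-uniform* algorithms, which receive polynomial-length advice depending only on the parameters. The use of advice is in the spirit of Ko's argument for P-selective sets [11].

**Theorem 3** *Let $X=\{0,1\}^n$ with $n\le\sigma$, and let all algorithms be non-uniform. Then $\mathcal C^{(k)}$ is learnable via label-aware discriminant functions if and only if there are labels $\ell(\sigma)$ such that $\mathcal C$ is learnable from examples with label $\ell(\sigma)$ only. If $\mathcal C$ is closed under irrelevant attributes, $\mathcal C^{(k)}$ may be replaced by $\mathcal C$.*

***Proof.*** For sufficiency, let $\ell=\ell(\sigma)$. Algorithm $\mathcal A_\ell$ builds the conjunction in the proof of Theorem 2, using only $b=\ell$. Algorithm $\mathcal A_{1-\ell}$ outputs the constant $\frac12$.

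For necessity, choose an even $k=O(\log\sigma)$ for which both algorithms satisfy (5). At an offset $j$ of parity $\ell$, modify Figure 3 to run $\mathcal A_{1-\ell}$ on $Q$ and $\mathcal A_\ell$ on $Q'$. Lemma 2 still holds when $t(z)=1-\ell$ and all level-$k$ names have label $\ell$.

Let $P_0,P_1$ be any distributions on $X$, and draw each name destined for block $i$ independently from $P_{i\bmod2}$. The bound of Lemma 3 still holds. In its proof, draw $x_i$, and the other names at level $i$, from $P_{i\bmod2}$, and let run $i$ use $\mathcal A_{1-(i\bmod2)}$. Since $k$ is even, $G_0$ and $G_k$ remain independent and identically distributed given $x$. The other steps are unchanged.

Let $\Psi_\ell(P_0,P_1)$ be the resulting acceptance probability when the offset is uniform among those of parity $\ell$. We have shown that
$$\Psi_0(P_0,P_1)+\Psi_1(P_0,P_1)\ge12\theta.$$
The function $\Psi_1$ is a polynomial on the product of two probability simplices. A zero-sum game with a continuous payoff on compact metric strategy spaces has a value and optimal mixed strategies [5]. Hence one of the following holds.

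- Some random choice of $P_0$ gives $\mathbb E\Psi_1\ge6\theta$ for every $P_1$.
- Some random choice of $P_1$ gives $\mathbb E\Psi_1\le6\theta$, and so $\mathbb E\Psi_0\ge6\theta$, for every $P_0$.

Put $\ell=1$ in the first case and $\ell=0$ otherwise. At offsets of parity $\ell$, the even levels are named from $P_\ell$ and the odd levels from $P_{1-\ell}$. Now write $(z,S)$ for the even-level names alone. The random choice of $P_{1-\ell}$ defines a fixed distribution $\nu$ on namings of the odd levels. With these drawn from $\nu$, the test accepts with probability at least $6\theta$ whenever $z$ and the entries of $S$ are independent draws from any one distribution.

There are at most $2^{n2^{k+1}}$ values of $(z,S)$. By Hoeffding's inequality and a union bound, there is a list of $O(n2^k/\theta^2)$ odd-level namings such that, for every $(z,S)$, using a random member of the list in place of $\nu$ changes the acceptance probability by at most $\theta$. Include this list in the advice. The resulting test satisfies Condition 2 of Proposition 3. It satisfies Condition 1 because level $k$ is even, and Lemma 2 places no requirement on the odd levels. Proposition 3 gives the required learner.

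The statement about closed classes follows as in Theorem 2. $\square$

# 4 Conclusion and Open Problems

With unlabeled data, each learner can recover its own class exactly when the concept class can be learned below the noise rate. Without unlabeled data, and for classes closed under irrelevant attributes, discriminant functions can be learned exactly when each label class can be learned on its own. For these classes, the second result answers the main question of [6].

Several cases remain open. Theorem 1 characterizes the conclusion of Goldberg's theorem, in which the functions are $\{0,1\}$-valued. We have not characterized Definition 2 with arbitrary real values. Theorem 2 does not decide learnability for classes of fixed dimension, where real values are known to help [6]. We also do not know whether the advice in Theorem 3 can be removed, or whether $c=1$ is always attainable in Theorem 1, as it is in Corollary 1.
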